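# On the real algebraic complexity of privacy preserving data release of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhu proposed to hide the initial states and inputs of a linear network by sparse input-output perturbations. They proved that a restricted version of their rank-constrained design problem is NP-hard, and left the unrestricted version open. We prove that both versions, and the original privacy problem, are complete for the existential theory of the reals, $\exists\mathbb R$. For each problem we also find the exponent at which $\exists\mathbb R$-hardness of approximation ends. For a system of total dimension $d$, the original problem is $\exists\mathbb R$-hard to approximate within $d^{1-\varepsilon}$, even with two inputs, while factor $d$ is attainable in polynomial time. Under randomized reductions, the unrestricted and restricted rank-constrained problems are $\exists\mathbb R$-hard to approximate within $d^{1/2-\varepsilon}$ and $d^{1-\varepsilon}$, respectively. At factors $d^{1/2}$ and $d$ they belong to NP.

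## 1 Introduction

A dynamic network that publishes its outputs may also reveal its initial state and its inputs. Lu and Zhu (2019) suggested preventing this by adding linear feedback terms to the inputs and outputs. Every nonzero gain uses a sensor or a communication link, so the gain matrix should be sparse. This leads to three problems. Problem $\mathbb P_0$ asks for the sparsest gain that protects given target entries and keeps the system controllable. Problem $\tilde{\mathbb P}_0$ replaces privacy by a rank constraint on the system pencil at some frequency $z$. Problem $\hat{\mathbb P}_0(z)$ further fixes $z$ and perturbs only the outputs.

Theorem 4.1 of Lu and Zhu states that $\hat{\mathbb P}_0(z)$ is NP-hard. They leave the same question for $\tilde{\mathbb P}_0$ open. Their reduction from the sparsest null vector problem preserves optimal values. Hence the recent theorem of Hair and Sahai (2026, Theorem 1.6) on that problem makes $\hat{\mathbb P}_0(z)$ NP-hard to approximate within a nearly linear factor. This route stays within NP, since the support of a null vector is a short certificate.

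In the control literature, NP-hardness is known for sparse actuator placement (Olshevsky 2014) and for protecting functional privacy by blocking measurements (Zhang et al. 2023). John and Katewa (2023) compute small perturbations with a prescribed pattern that create invariant zeros. Static output feedback stabilization was recently shown to be NP-hard (Löfberg 2026; Ahmadi et al. 2026; Barkai and Shames 2026) and $\exists\mathbb R$-complete, already with two inputs (Liu 2026).

In complexity theory, Buss et al. (1999) proved that rank minimization over an affine space of real matrices is $\exists\mathbb R$-complete. There the instance specifies which entries vary and how they are tied together, whereas here all gains are free and have the same cost. Stade (2026) and Dorfer et al. (2026) obtained constant-factor $\exists\mathbb R$-hardness of approximation for constraint satisfaction and geometric problems. Our proofs use no PCP theorem.

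*Contributions.* We prove that $\mathbb P_0$, $\tilde{\mathbb P}_0$ and $\hat{\mathbb P}_0(z)$ are $\exists\mathbb R$-complete under deterministic reductions. Since $\mathrm{NP}\subseteq\exists\mathbb R$, this strengthens the theorem of Lu and Zhu and answers their question. It also shows that none of the three problems is in NP unless $\mathrm{NP}=\exists\mathbb R$. With $d$ the total number of states, inputs and measurements, we obtain the following approximation thresholds for every fixed $\varepsilon>0$.

| Problem | $\exists\mathbb R$-hard factor, deterministic | $\exists\mathbb R$-hard factor, randomized | Upper bound |
|---|---|---|---|
| $\mathbb P_0$ | $d^{1-\varepsilon}$ | | factor $d$ in P |
| $\tilde{\mathbb P}_0$ | $2-\varepsilon$ | $d^{1/2-\varepsilon}$ | factor $d^{1/2}$ in NP |
| $\hat{\mathbb P}_0(z)$ | $2-\varepsilon$ | $d^{1-\varepsilon}$ | factor $d$ in NP |

**Notations and notions.** We write $\|M\|_0$ for the number of nonzero entries of $M$, $M^\dagger$ for its pseudoinverse, $(x,u)$ for a stacked vector, and $e_i$ for a unit vector. The Hautus test says that $(A,B)$ is controllable if and only if $[\lambda I-A,\,B]$ has full row rank for all $\lambda\in\mathbb C$. In that case no eigenspace of $A$ has dimension above $\operatorname{rank}B$.

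The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities (Schaefer et al. 2024). Throughout, $\Phi$ is a system of $m\ge1$ equations in real unknowns $\theta_1,\dots,\theta_s$, each of one of the forms
$$\theta_i=1,\qquad \theta_i+\theta_j=\theta_{j'},\qquad \theta_i\theta_j=\theta_{j'}.\tag{1}$$
Deciding whether $\Phi$ is solvable is $\exists\mathbb R$-complete; see, e.g., Kim et al. (2024), where it is called ETRAMI.

## 2 Problem Statement

This section recalls the setting of Lu and Zhu (2019).

### 2.1 Network model

The aggregate network is
$$x(k+1)=\bar Ax(k)+\bar Bu(k),\qquad y'(k)=\bar G'x(k)+\bar H'u(k),\qquad y(k)=\Pi y'(k),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$, measurements $y'\in\mathbb R^l$ and released output $y\in\mathbb R^q$. The pair $(\bar A,\bar B)$ is controllable. As in the reduction of Lu and Zhu, no block structure is imposed on the matrices. Put $C=[\bar G',\bar H']$ and $d=n+p+l$.

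A perturbation is a real matrix
$$K=\begin{bmatrix}K_{SS}&K_{SI}\\K_{OS}&K_{OI}\end{bmatrix}\in\mathbb R^{(p+l)\times(n+p)},\qquad K_O=[K_{OS},K_{OI}].$$
Writing $x^+$ for the next state, the perturbed network is
$$\hat u=K_{SS}x+(I+K_{SI})u,\qquad x^+=\bar Ax+\bar B\hat u,\qquad y=\Pi\big(C(x,\hat u)+K_O(x,u)\big).\tag{2}$$
Its state matrices are $\hat A=\bar A+\bar BK_{SS}$ and $\hat B=\bar B(I+K_{SI})$. Its pencil is $\hat D(z)=\bar D(z)+FK$, where
$$\bar D(z)=\begin{bmatrix}zI-\bar A&-\bar B\\ \Pi\bar G'&\Pi\bar H'\end{bmatrix},\qquad F=\begin{bmatrix}-\bar B&0\\ \Pi\bar H'&\Pi\end{bmatrix}.$$
Thus $(x,u)\in\ker\hat D(z)$ exactly when (2) gives $x^+=zx$ and $y=0$.

### 2.2 Privacy notion

The adversary knows all the matrices and observes $y$. A nonempty set of entries $x^t(0)$ and $u^t$ of the initial state and the input are targets. Let $\Delta(y_{[0,\kappa]})$ be the set of vectors $(x^t(0),u^t(0),\dots,u^t(\kappa))$ consistent with the outputs up to time $\kappa$.

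**Definition 2.1** (Lu and Zhu)**.** Privacy is protected if, for every $\kappa$ and every attainable output sequence,
$$\sup_{w,w'\in\Delta(y_{[0,\kappa]})}\ \min_i|w_i-w_i'|=\infty .$$

### 2.3 Optimization formulation

Each problem minimizes $\|K\|_0$. The constraints are as follows.

- $\mathbb P_0$: privacy is protected in (2), and $(\hat A,\hat B)$ is controllable.
- $\tilde{\mathbb P}_0$: $\operatorname{rank}\hat D(z)<\rho$ for some $z\in\mathbb C$, and $(\hat A,\hat B)$ is controllable.
- $\hat{\mathbb P}_0(z)$: $\operatorname{rank}\hat D(z)<\rho$ at a given rational $z$, and $[K_{SS},K_{SI}]=0$.

The system matrices are rational, and the integer $\rho\in[1,n+\min\{p,q\}]$ is part of the input. The optimal value is denoted by $\mathrm{opt}$, and equals $\infty$ for an infeasible instance.

Given also an integer $\beta\geq0$, the *decision problem* asks whether $\mathrm{opt}\le\beta$. *Approximation within $\gamma$* means distinguishing $\mathrm{opt}\le\beta$ from $\mathrm{opt}>\gamma\beta$. This task is in NP if some nondeterministic polynomial-time algorithm accepts all instances of the first kind and none of the second.

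## 3 Real algebraic formulation

Definition 2.1 involves infinitely many horizons. We first reduce it to one, using the standard recursion for the weakly unobservable subspace (Trentelman et al. 2001).

Call a trajectory *silent* if its output is zero. Call $\kappa$ *safe* if each entry of $(x^t(0),u^t(0),\dots,u^t(\kappa))$ is nonzero on some silent trajectory on $[0,\kappa]$.

**Lemma 3.1.** For a system $x^+=Ax+Bu$, $y=Gx+Hu$ with $n$ states, the following are equivalent: privacy is protected; every $\kappa$ is safe; $\kappa=2n$ is safe.

**Proof:** The differences of elements of $\Delta(y_{[0,\kappa]})$ are exactly the target parts of silent trajectories. They form a linear space. The supremum in Definition 2.1 is infinite if and only if this space contains a vector without zero entries. A real vector space is not a finite union of proper subspaces, so this holds if and only if $\kappa$ is safe.

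Now suppose that $2n$ is safe. Let $\mathcal V_j$ be the space of states from which $j$ consecutive zero outputs can be produced. Then $\mathcal V_0=\mathbb R^n$ and
$$\mathcal V_{j+1}=\{x:\ Gx+Hu=0\text{ and }Ax+Bu\in\mathcal V_j\text{ for some }u\}.$$
This chain decreases and each term determines the next, so it is constant from $j=n$ on. Every state in $\mathcal V_n$ therefore starts an infinite silent trajectory.

Let $\mathcal X_k$ be the space of values $x(k)$ on infinite silent trajectories. Shifting time gives $\mathcal X_{k+1}\subseteq\mathcal X_k$, and
$$\mathcal X_{k+1}=\mathcal V_n\cap\{Ax+Bu:\ x\in\mathcal X_k,\ Gx+Hu=0\}.$$
Hence $\mathcal X_k=\mathcal X_n$ for $k\ge n$.

A silent trajectory on $[0,2n]$ has $x(n+1)\in\mathcal V_n$, so its part on $[0,n]$ extends silently forever. This handles all targets up to time $n$. For $k>n$ we have $x(n)\in\mathcal X_k$. Concatenation then gives an infinite silent trajectory that takes the value $(x(n),u(n))$ at time $k$. This handles the remaining targets. ∎

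**Lemma 3.2.** The three decision problems belong to $\exists\mathbb R$.

**Proof:** We express each constraint with existentially quantified auxiliary variables.

- Sparsity is expressed by $\delta_{ij}^2=\delta_{ij}$, $(1-\delta_{ij})K_{ij}=0$ and $\sum\delta_{ij}\le\beta$.
- Controllability is expressed by $Z_0=\hat B$, $Z_{j+1}=\hat AZ_j$ and $\sum_{j<n}Z_jY_j=I$.
- The rank constraint is expressed by $\hat D(z)=UV$, where $U$ has $\rho-1$ columns. Complex variables are split into real and imaginary parts.
- Privacy is expressed by the silent trajectories on $[0,2n]$ required in Lemma 3.1.

The resulting formula has polynomial size and bounded degree. ∎

## 4 Problem $\mathbb P_0$

We first prove hardness within a nearly linear factor, and then give an algorithm that attains a linear factor.

### 4.1 Computational intractability

We encode each equation of $\Phi$ in a two-dimensional eigenspace. Each eigenspace is repeated many times, so that a sparse gain must ignore one copy. Repeating constraints to make them expensive is a familiar device (Arora et al. 1997).

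**Theorem 4.1.** The decision version of $\mathbb P_0$ is $\exists\mathbb R$-complete. For every fixed $\varepsilon\in(0,1)$, approximating $\mathbb P_0$ within $d^{1-\varepsilon}$ is $\exists\mathbb R$-hard under deterministic polynomial-time many-one reductions. Both statements hold even if $p=2$, $\Pi=I$ and $\bar A$ is Schur stable.

**Proof:** *Step 1: equations as tests.* Let $X\in\mathbb R^{2\times2s}$ have columns $X_1,\dots,X_s,X_1',\dots,X_s'$. A *test* is a pair $E\in\mathbb Z^{2s\times2}$, $W\in\mathbb Z^{2\times2}$. The matrix $X$ passes it if $XE-W$ annihilates $(1,\tau)$ for some $\tau\in\mathbb R$. Each test has its own $\tau$.

For every $i$ take the three tests
$$X_i=\tau e_1,\qquad X_i'=\tau e_2,\qquad X_i+X_i'=\tau(e_1+e_2).$$
Together they say that $X_i=\theta_ie_1$ and $X_i'=\theta_ie_2$ for some real $\theta_i$. For the three kinds of equations in (1) take, respectively,
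$$X_i=e_1,\qquad X_i+X_j-X_{j'}=0,\qquad X_i-X_{j'}'+\tau X_j'=\tau e_1.$$
The last test says that $\tau=\theta_i$ and $\tau\theta_j=\theta_{j'}$. We obtain $r=3s+m$ tests $(E_a,W_a)$, $1\le a\le r$. The matrices passing all of them correspond exactly to the solutions of $\Phi$. Put $E_0=0$ and $W_0=0$.

*Step 2: the network.* Fix an integer $L\geq1$. Introduce blocks $\omega_{a\ell}\in\mathbb R^2$ for $0\le a\le r$ and $1\le\ell\le L$, and blocks $\zeta_1,\dots,\zeta_s\in\mathbb R^2$. Each block $\chi$ evolves by $\chi^+=\lambda_\chi\chi+u$, where the $\lambda_\chi$ are the distinct numbers $1/2,1/3,\dots$. This system is stable, and it is controllable by the Hautus test. As state coordinates we use $x=(\omega,\eta)$, where
$$\eta=\zeta+\sum_{a,\ell}E_a\omega_{a\ell}\in\mathbb R^{2s}.$$
The eigenspace of $\bar A$ belonging to $\omega_{a\ell}$ then consists of the vectors $v_{a\ell}(w)$, $w\in\mathbb R^2$, that have $\omega_{a\ell}=w$, $\eta=E_aw$, and all other blocks of $\omega$ zero.

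The measurements are $L$ copies of $u$, followed by $-\sum_{a,\ell}W_a\omega_{a\ell}$. Take $\Pi=I$. The targets are the first entries of the blocks $\omega_{a\ell}(0)$ with $a\ge1$. We have
$$d=2(r+2)L+2s+4\le6rL.$$

*Step 3: if $\Phi$ is solvable, then $\mathrm{opt}\le2s$.* Let $X$ pass the tests, with parameters $\tau_a$. Place $X$ in the last two rows and the $\eta$-columns of $K_{OS}$, and let the rest of $K$ vanish. Then $\|K\|_0\le2s$ and $(\hat A,\hat B)=(\bar A,\bar B)$. With zero input, the last two outputs at the state $v_{a\ell}(w)$ equal $(XE_a-W_a)w$. So the zero-input trajectory starting at $\sum_{a\ge1,\ell}v_{a\ell}((1,\tau_a))$ is silent. All its targets equal $1$, and Lemma 3.1 shows that $K$ is feasible.

*Step 4: if $\mathrm{opt}<L$, then $\Phi$ is solvable.* Let $K$ be feasible with $\|K\|_0<L$. Choose $\ell$ such that all columns of $K$ belonging to $\omega_{0\ell},\dots,\omega_{r\ell}$ vanish. Since $E_0=0$, we have $K_{SS}v_{0\ell}(w)=0$ for all $w$. Thus $\hat A$ has an eigenspace of dimension at least two. Controllability forces $\operatorname{rank}\hat B=2$, so $I+K_{SI}$ is invertible.

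The rows of $K_O$ belonging to one of the $L$ copies of $u$ also vanish. By (2), every silent trajectory therefore satisfies
$$\hat u=0,\qquad x^+=\bar Ax,\qquad u=-(I+K_{SI})^{-1}K_{SS}x.$$
Let $\Xi$ consist of the last two rows of $K_{OS}-K_{OI}(I+K_{SI})^{-1}K_{SS}$, and let $X$ be its $\eta$-block. The columns of $\Xi$ belonging to $\omega_{0\ell},\dots,\omega_{r\ell}$ vanish. On a silent trajectory the last two outputs are
$$\Gamma x:=\Xi x-\sum_{a,\ell'}W_a\omega_{a\ell'}.$$

Fix $a\ge1$. By Lemma 3.1, there is a silent trajectory on $[0,2n]$ on which $w=\omega_{a\ell}(0)$ has a nonzero first entry. It satisfies $\Gamma\bar A^kx(0)=0$ for $k\le2n$. Each spectral projector of $\bar A$ is a polynomial in $\bar A$ of degree less than $n$. Hence
$$0=\Gamma v_{a\ell}(w)=(XE_a-W_a)w.$$
So $X$ passes every test, and $\Phi$ is solvable.

*Step 5: the gap.* Take $L=(13sr)^{\lceil1/\varepsilon\rceil}$. The construction takes polynomial time, and $2s\,d^{1-\varepsilon}\le12sr\,L^{1-\varepsilon}<L$. This proves hardness with $\beta=2s$. Lemma 3.2 gives completeness. ∎

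### 4.2 A matching approximation

The next result uses the exponential trajectories of Lu and Zhu (2019, Lemma 3.1).

**Proposition 4.1.** A rational feasible solution of $\mathbb P_0$ with $\|K\|_0\le\min\{l,\ l\cdot\mathrm{opt}\}$ can be computed in polynomial time.

**Proof:** By Lemma 3.1, linear algebra decides whether $K=0$ is feasible. If it is not, then $\mathrm{opt}\ge1$, and it suffices to use at most $l$ entries.

By controllability, no row of $(zI-\bar A)^{-1}\bar B$ vanishes identically in $z$. Each row vanishes for at most $n-1$ values of $z$. So for some $z\in\{1,\dots,n^2+1\}$ this matrix is defined and has no zero row. For some $\tau\in\{1,\dots,np\}$, the vectors $v_2=(1,\tau,\dots,\tau^{p-1})$ and $v_1=(zI-\bar A)^{-1}\bar Bv_2$ then have no zero entries.

Let the first column of $K_{OI}$ be $-C(v_1,v_2)$, and let the rest of $K$ vanish. The trajectory $z^k(v_1,v_2)$ is silent and has no zero entries. Controllability is unaffected, so $K$ is feasible. ∎

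## 5 Problems $\tilde{\mathbb P}_0$ and $\hat{\mathbb P}_0(z)$

A rank constraint sees only one frequency, so Section 4 does not apply. Problem $\tilde{\mathbb P}_0$ presents two further obstacles. The single entry $K_{SI}=-e_1e_1^T$ already annihilates a column of the pencil, and the frequency may be complex. We build one family of networks that overcomes these obstacles and analyze it in two ways. We then prove matching upper bounds.

Replacing $\bar A$ by $\bar A+(z-1)I$ turns an instance of $\hat{\mathbb P}_0(1)$ into an equivalent instance of $\hat{\mathbb P}_0(z)$. For hardness it therefore suffices to treat $\hat{\mathbb P}_0(1)$.

### 5.1 Network construction

The starting point is a variant of the minimum rank problem of Buss et al. (1999). Put $\sigma=2s+m+1$, so that $\sigma\ge s+3\geq4$.

**Lemma 5.1.** One can compute in polynomial time integer matrices $M_0,\dots,M_\sigma$ with $s+3$ columns such that:

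(i) $[M_1,\dots,M_\sigma]$ has full row rank;

(ii) $\Phi$ is solvable if and only if $M(\theta)=M_0+\sum_{i=1}^\sigma\theta_iM_i$ has a nonzero null vector for some $\theta\in\mathbb R^\sigma$.

**Proof:** We describe the rows of $M(\theta)$ as linear forms in $(v_0,\dots,v_s,v',v'')$. Take $v_i-\theta_iv_0$ for $1\le i\le s$. For each equation in (1) take, respectively, $v_i-v_0$, $v_i+v_j-v_{j'}$ or $\theta_iv_j-v_{j'}$. To each of these $s+m$ forms add $v'$ multiplied by a new unknown of its own. Finally append $\theta_\sigma v'-v''$ and $\theta_\sigma v''+v'$.

Every row contains a product of an unknown and a coordinate that occurs in no other row. This gives (i). Since $1+\theta_\sigma^2\neq0$, the last two rows force $v'=v''=0$. A nonzero null vector can then be scaled to $v_0=1$ and $v_i=\theta_i$, and the remaining rows become $\Phi$. Conversely, a solution of $\Phi$ gives such a vector. ∎

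The network has integer parameters $t,a\geq1$ and $L$. We take $L\ge1$ for $\tilde{\mathbb P}_0$ and $L=0$ for $\hat{\mathbb P}_0(1)$. Put $p=(s+3)t$ and $N_i=M_i\otimes I_t$. By Lemma 5.1(i), we can compute rational matrices $P_i$ with $N_0+\sum_{i\ge1}N_iP_i=0$.

The last parameter is a matrix $Q\in\mathbb R^{h\times p}$, $h\ge p$, with nonzero rows $Q_1,\dots,Q_h$. For $c_0,\dots,c_\sigma\in\mathbb R^p$ define $\mathcal E(c_0,\dots,c_\sigma)\in\mathbb R^{ah}$ by
$$\mathcal E(c_0,\dots,c_\sigma)_{\alpha j}=Q_j\sum_{i=0}^\sigma\alpha^ic_i,\qquad 1\le\alpha\le a,\quad1\le j\le h.$$
Let $\Pi_0$ be the orthogonal projector with kernel
$$\mathcal Z=\Big\{\mathcal E(0,c_1,\dots,c_\sigma):\ \sum_{i\ge1}N_ic_i=0\Big\}.$$
For $\mu\in\mathbb R^{ah}$ and $c\in\mathbb R^p$, it follows that $\Pi_0\big(\mu-\mathcal E(c,P_1c,\dots,P_\sigma c)\big)=0$ if and only if
$$\mu=\mathcal E(c,c_1,\dots,c_\sigma)\quad\text{for some }c_i\text{ with }N_0c+\sum_{i\ge1}N_ic_i=0.\tag{3}$$

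*States.* Let $x=(\xi_0,\xi_1,\dots,\xi_L)$, with $\xi_0\in\mathbb R^h$ and $\xi_\ell\in\mathbb R^p$ for $\ell\geq1$. Let $R$ be $Q$ stacked above $L$ copies of $I_p$. Let $\bar A$ be diagonal, assigning the distinct eigenvalues $1/2,1/3,\dots$ to the individual coordinates of $\xi_0$ and to the whole blocks $\xi_1,\dots,\xi_L$. Put $\bar B=(I-\bar A)R$. The rows of $R$ belonging to any one eigenvalue are independent, so $(\bar A,\bar B)$ is controllable. The equation $x^+=zx$ reads
$$(z-1)x=-(I-\bar A)(x-R\hat u).\tag{4}$$

*Outputs.* The *main* measurements are $-\mathcal E(u,P_1u,\dots,P_\sigma u)$. They are followed by $L$ copies of the *guard* $\big(\xi_1-u,\ R^T(x-Ru)\big)$. Take $\Pi=\operatorname{diag}(\Pi_0,I)$ and $\rho=n+p-t+1$. Then
$$n=h+Lp,\qquad l=q=ah+2Lp,$$
and the rank constraint says that $\dim\ker\hat D(z)\ge t$. Let $K_M$ denote the main rows of $K_O$.

**Lemma 5.2.** (i) If $\Phi$ is solvable, then $\mathrm{opt}\le ah$.

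(ii) Let $K$ be feasible with $\|K\|_0\le b$. Put $\nu=\lfloor b/L\rfloor$ for $\tilde{\mathbb P}_0$ and $\nu=0$ for $\hat{\mathbb P}_0(1)$, and define
$$w(c)=\big(Rc,\ (I+K_{SI})^\dagger(c-K_{SS}Rc)\big).$$
There are a subspace $\mathcal D\subseteq\mathbb R^p$ with $\dim\mathcal D\ge t-2\nu$ and linear maps $T_0,\dots,T_\sigma:\mathcal D\to\mathbb R^p$, where $T_0$ is the inclusion, such that for all $c\in\mathcal D$,
$$\sum_{i=0}^\sigma N_iT_ic=0,\qquad \mathcal E(T_0c,\dots,T_\sigma c)=K_Mw(c).\tag{5}$$

(iii) If in (ii) some nonzero $c\in\mathcal D$ satisfies $T_ic=\theta_ic$ with real $\theta_i$ for all $i\geq 1$, then $\Phi$ is solvable.

**Proof:** For (i), choose $\theta$ as in Lemma 5.1. In row $(\alpha,j)$ of $K_M$, place $1+\sum_{i\ge1}\alpha^i\theta_i$ in the column of the $j$-th entry of $\xi_0$. Let the rest of $K$ vanish. Then $K_M(Rc,c)=\mathcal E(c,\theta_1c,\dots,\theta_\sigma c)$, and the guards vanish at $(Rc,c)$. By (3) and (4), $(Rc,c)\in\ker\hat D(1)$ for every $c\in\ker(M(\theta)\otimes I_t)$. The latter space has dimension at least $t$, and controllability is unaffected.

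Statement (iii) follows from (5), which gives $(M(\theta)\otimes I_t)c=0$.

For (ii), we may assume $t>2\nu$. First consider $\tilde{\mathbb P}_0$, and let $z$ be a frequency at which the rank constraint holds.

For some $\ell\geq1$, the $\xi_\ell$-columns of $K_{SS}$ contain at most $\nu$ nonzero entries. So $\hat A$ has an eigenspace of dimension at least $p-\nu$. Controllability gives $\operatorname{rank}(I+K_{SI})\ge\operatorname{rank}\hat B\ge p-\nu$. Likewise, the rows of $K_O$ belonging to some copy of the guard contain at most $\nu$ nonzero entries.

Let $\mathcal N$ consist of the vectors $(x,u)\in\ker\hat D(z)$ that are annihilated by these rows and satisfy $u\perp\ker(I+K_{SI})$. Then $\dim\mathcal N\ge t-2\nu>0$. On $\mathcal N$ we have
$$u=(I+K_{SI})^\dagger(\hat u-K_{SS}x),\qquad \xi_1=\hat u,\qquad R^T(x-R\hat u)=0.\tag{6}$$

Suppose that $z\ne1$. The $\xi_1$-block of (4) gives $\xi_1=0$, so $\hat u=0$. Then $\bar Ax=zx$ and $R^Tx=0$. The rows of $R$ belonging to one eigenvalue are independent, so $x=0$. By (6), $u=0$ as well, which contradicts $\mathcal N\ne\{0\}$.

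Hence $z=1$, and $\mathcal N$ is defined by real equations. Its real vectors form a space of the same dimension. By (4) and (6), each of them equals $w(c)$ with $c=\hat u$. For $\hat{\mathbb P}_0(1)$, the same conclusion follows directly from (4) with $\mathcal N=\ker\hat D(1)$.

Let $\mathcal D$ be the space of these vectors $c$. The main outputs vanish on $\mathcal N$, so (3) holds with $\mu=K_Mw(c)$. Define $T_ic=c_i$ on a basis of $\mathcal D$ and extend linearly. ∎

We also need a classical fact on locally linearly dependent maps (see Brešar and Šemrl 1999).

**Lemma 5.3.** Let $\varphi,\psi$ be linear maps between the same finite-dimensional real spaces, with $\operatorname{rank}\varphi\ge2$. If $\varphi(v)$ and $\psi(v)$ are linearly dependent for every $v$, then $\psi=\theta\varphi$ for some real $\theta$.

**Proof:** Choose coordinates in which the linear forms $\varphi_1,\varphi_2$ are independent. The identity $\varphi_1\psi_2=\varphi_2\psi_1$ and unique factorization give $\psi_1=\theta\varphi_1$. Then $\varphi_1\psi_j=\varphi_j\psi_1$ gives $\psi_j=\theta\varphi_j$ for every $j$. ∎

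### 5.2 Computational intractability

The first analysis uses an explicit matrix $Q$.

**Theorem 5.1.** The decision versions of $\tilde{\mathbb P}_0$ and of $\hat{\mathbb P}_0(z)$, for every fixed rational $z$, are $\exists\mathbb R$-complete. For every fixed $\varepsilon\in(0,1)$, approximating either problem within $2-\varepsilon$ is $\exists\mathbb R$-hard under deterministic polynomial-time many-one reductions.

**Proof:** *Step 1: parameters.* Take $t=2$ and $\pi_i=i+2pi^2$ for $1\le i\le p$, following Erdős and Turán (1941). Liu (2026) also uses exponents of this kind. The residue of $\pi_i+\pi_{i'}$ modulo $2p$ determines $i+i'$. The sum itself then determines $i^2+i'^2$, and hence $\{i,i'\}$. Put
$$Q_j=[\,j^{\pi_1},\dots,j^{\pi_p}\,],\qquad \delta=2\pi_p.$$
A nonzero quadratic form, evaluated at $Q_j$, is thus a nonzero polynomial in $j$ of degree at most $\delta$.

Fix an integer $g\geq 2$ with $2(1-1/g)^2>2-\varepsilon$, and set
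$$h=g\delta,\qquad a=g\sigma(h+2p),\qquad b=2ah.$$
For $\tilde{\mathbb P}_0$ take $L=b+1$. All data are rational and computable in polynomial time. If $\Phi$ is solvable, then $\mathrm{opt}\le ah$.

*Step 2: unsolvable systems.* Let $\Phi$ be unsolvable and let $K$ be feasible. We show that $\|K\|_0>(2-\varepsilon)ah$. We may assume $\|K\|_0\le b$, so Lemma 5.2 applies with $\nu=0$ and $\dim\mathcal D\ge2$. By part (iii), some $T_i$ is not a multiple of $T_0$.

Apply Lemma 5.3 to the maps $v\mapsto vT_0$ and $v\mapsto vT_i$ from row vectors to the dual space $\mathcal D^*$. It shows that some $2\times2$ minor of the pair $vT_0,\,vT_i$ is a nonzero quadratic form in $v$. Therefore $Q_jT_0$ and $Q_jT_i$ are independent for at least $h-\delta$ indices $j$.

Fix such a $j$ and consider
$$\phi(\alpha)=\sum_{i'=0}^\sigma\alpha^{i'}Q_jT_{i'}\in\mathcal D^*.$$
A subspace of dimension at most one contains $\phi(\alpha)$ for at most $\sigma$ values of $\alpha$. Otherwise, by interpolation, it would contain all the coefficients of $\phi$.

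The entries of $w(c)$ comprise at most $h+2p$ distinct linear forms. If row $(\alpha,j)$ of $K_M$ has at most one nonzero entry, then (5) makes $\phi(\alpha)$ a multiple of one of these forms. This happens for at most $\sigma(h+2p)$ values of $\alpha$. Consequently
$$\|K\|_0\ge2(h-\delta)\big(a-\sigma(h+2p)\big)=2(1-1/g)^2ah>(2-\varepsilon)ah.$$
This proves hardness with $\beta=ah$. Lemma 3.2 gives completeness. ∎

The second analysis uses a random matrix $Q$. It counts free parameters, as in the proof that generic matrices are rigid (Valiant 1977).

**Theorem 5.2.** Fix $\varepsilon\in(0,1/2)$ and a rational $z$. Under randomized polynomial-time reductions, it is $\exists\mathbb R$-hard

(i) to approximate $\tilde{\mathbb P}_0$ within $d^{1/2-\varepsilon}$;

(ii) to approximate $\hat{\mathbb P}_0(z)$ within $d^{1-\varepsilon}$;

(iii) for either problem, to distinguish $\mathrm{opt}\le\beta$ from $\mathrm{opt}>\beta^{2-\varepsilon}$.

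The reductions never err on solvable systems $\Phi$, and err with probability at most $2^{-d}$ on unsolvable ones.

**Proof:** For a constant integer $g\ge2$ to be chosen, take
$$t=\sigma^g,\qquad a=\sigma+1,\qquad h=3p,\qquad \beta=ah,\qquad b=\Big\lfloor\frac{t^2}{4(\sigma+1)}\Big\rfloor.$$
For $\tilde{\mathbb P}_0$ take $L=t$. If $\Phi$ is solvable, then $\mathrm{opt}\le\beta$ for every $Q$ with positive entries. Assume from now on that $\Phi$ is unsolvable.

**Claim I:** If the entries of $Q$ are algebraically independent over $\mathbb Q$, then $\mathrm{opt}>b$.

**Proof of Claim I:** Suppose that $K$ is feasible with $\|K\|_0\le b$. Lemma 5.2 gives $\dim\mathcal D\ge t-2b/t$. Let $\mathbb F$ be the field generated by the at most $b$ nonzero entries of $K$. The pseudoinverse of $I+K_{SI}$ has entries in $\mathbb F$. So the entries of $w(c)$ are $\mathbb F$-linear combinations of those of $Qc$ and $c$. Inverting the Vandermonde matrix $[\alpha^i]$ in (5) gives matrices $S_i,S_i'$ over $\mathbb F$ with
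$$QT_ic=S_iQc+S_i'c\qquad(c\in\mathcal D).\tag{7}$$

Fix $i\ge1$. Choose a maximal list $c_1,\dots,c_r\in\mathcal D$, possibly empty, such that the $2r$ vectors $c_j,T_ic_j$ are linearly independent. Let $\mathcal U$ be their span. Complete them to a basis of $\mathbb R^p$ with unit vectors.

The entries of $Q$ are rational functions of the $2pr$ coordinates of the chosen vectors and of the images of the $p$ basis vectors under $Q$. By (7), the $r$ images $QT_ic_j$ are redundant over $\mathbb F$. The $hp$ algebraically independent entries of $Q$ thus lie in a field generated by at most $b+2pr+h(p-r)$ numbers. Hence $r(h-2p)\le b$, that is,
$$r\le b/p\le b/t.$$

By maximality, $c$ and $T_ic$ are dependent modulo $\mathcal U$ for every $c\in\mathcal D$. If the image of $\mathcal D$ in $\mathbb R^p/\mathcal U$ has dimension at least two, Lemma 5.3 gives a real $\theta_i$ with $(T_i-\theta_iT_0)\mathcal D\subseteq\mathcal U$. Otherwise $\dim\mathcal D\le2r+1$, and we take $\theta_i=0$. In both cases
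$$\operatorname{rank}(T_i-\theta_iT_0)\le2b/t+1.$$
The common kernel of these $\sigma$ maps has dimension at least
$$t-2b/t-\sigma(2b/t+1)\ge t/2-\sigma>0.$$
By Lemma 5.2(iii), $\Phi$ is solvable, a contradiction. ∎

**Claim II:** There is a fixed polynomial $\Lambda$ with the following property. The set $\mathcal B$ of entrywise positive matrices $Q$ with $\mathrm{opt}\le b$ lies in the zero set of a nonzero polynomial of degree at most $2^{\Lambda(d)}$.

**Proof of Claim II:** The space $\mathcal Z$ is the column space of a matrix $Z$ that is linear in $Q$ and has at most $\sigma p\le d$ columns. The projector $\Pi_0$ is characterized by $\Pi_0=\Pi_0^T$, $\Pi_0Z=0$ and $I-\Pi_0=ZY$ for some $Y$. Together with the formula of Lemma 3.2, this defines $\mathcal B$ by an existential formula of bounded degree. Its numbers of variables and polynomials are polynomial in $d$.

We use the quantifier elimination bound of Renegar (1992). An existential formula with $N$ polynomials of degree at most $\delta\ge2$, in $v$ variables altogether, has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(N\delta)^{O(v^2)}$.

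Take the product of the nonzero polynomials in such a description of $\mathcal B$. Where the product is nonzero, membership in $\mathcal B$ is locally constant. By Claim I, $\mathcal B$ has empty interior, since matrices with algebraically independent entries are dense. So the product vanishes on $\mathcal B$. ∎

Draw the entries of $Q$ independently and uniformly from $\{1,\dots,2^{\Lambda(d)+d}\}$. The resulting instance has polynomial size. A nonzero polynomial of degree $\delta$ vanishes on at most a fraction $\delta/N$ of a grid of side $N$ (Schwartz 1980). So with probability at least $1-2^{-d}$ we have $\mathrm{opt}\ge b+1>t^2/\sigma^3$.

Since $p\le\sigma t$ and $\sigma\ge4$, we have $\beta\le\sigma^3t$. Also $d\le\sigma^4t$ when $L=0$, and $d\le\sigma^4t^2$ when $L=t$. Therefore
$$\frac{\mathrm{opt}}{\beta}>t^{1-6/g},\qquad \beta\le t^{1+3/g},\qquad d\le\begin{cases}t^{2+4/g}&\text{for }\tilde{\mathbb P}_0,\\ t^{1+4/g}&\text{for }\hat{\mathbb P}_0(1).\end{cases}$$
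A sufficiently large constant $g$ gives all three statements. ∎

### 5.3 Short certificates

We now show that the exponents in Theorem 5.2 cannot be raised, barring a collapse of complexity classes. The first ingredient rests on a sparse form of the lemma of Heymann (1968).

**Lemma 5.4.** Every feasible instance of $\tilde{\mathbb P}_0$ has $\mathrm{opt}\le d$.

**Proof:** Controllability makes the first $n$ rows of $\hat D(z)$ independent, so feasibility implies $\rho>n$. It suffices to produce $p$ independent null vectors while keeping controllability. Let $b_1,\dots,b_p$ be the columns of $\bar B$, numbered so that $b_1\ne0$.

Suppose that $A=\bar A+\bar BK_{SS}$ and that the reachable space of $(A,b_1)$ has dimension $r<n$. Since $(A,\bar B)$ is controllable, some $b_i$ lies outside this space. For a row vector $f$ put
$$\psi(f)=b_1\wedge(A+b_if)b_1\wedge\dots\wedge(A+b_if)^rb_1.$$
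Choose $f$ with $fA^jb_1=0$ for $j<r-1$ and $fA^{r-1}b_1=1$. Then
$$\psi(\tau f)=\tau\,b_1\wedge\dots\wedge A^{r-1}b_1\wedge b_i.$$
So some partial derivative of $\psi$ at $0$ is nonzero. It follows that $\psi(f')\ne0$ for some $f'$ with a single nonzero entry. Thus changing one entry of $K_{SS}$ increases $r$. Starting from zero, we obtain $K_{SS}$ with at most $n-1$ nonzero entries such that $(\hat A,b_1)$ is controllable.

Take $K_{SI}=\operatorname{diag}(0,-1,\dots,-1)$. Choose a real $z$ outside the spectrum of $\hat A$, and put $x=(zI-\hat A)^{-1}b_1$. Let the first column of $K_{OI}$ be $-C(x,K_{SS}x+e_1)$, and let the rest of $K_O$ vanish. Then $(x,e_1),(0,e_2),\dots,(0,e_p)$ lie in $\ker\hat D(z)$, and $\|K\|_0\le(n-1)+(p-1)+l$. ∎

The second ingredient is to enlarge the support of $K$ to a full rectangle, on which the rank constraint can be met by solving linear equations. As in John and Katewa (2023), complex null vectors are handled through their real and imaginary parts.

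**Theorem 5.3.** For $\tilde{\mathbb P}_0$ and $\hat{\mathbb P}_0(z)$, distinguishing $\mathrm{opt}\le\beta$ from $\mathrm{opt}>\beta^2$ is in NP. So are approximating $\tilde{\mathbb P}_0$ within $d^{1/2}$ and approximating $\hat{\mathbb P}_0(z)$ within $d$.

**Proof:** *Step 1: the verifier.* A certificate lists a set $\mathcal I$ of at most $\beta$ rows and a set $\mathcal J$ of at most $\beta$ columns of $K$. It also gives matrices $Y$ and $Z$, of sizes $|\mathcal J|\times|\mathcal J|$ and $|\mathcal I|\times|\mathcal J|$. Their entries are polynomials over $\mathbb Q$ in two variables $z_1,z_2$, written densely.

Let $K$ equal $ZY^{-1}$ on $\mathcal I\times\mathcal J$ and zero elsewhere. The verifier accepts if there is a point $(z_1,z_2)\in\mathbb R^2$ at which $\det Y\ne0$ and $K$ is feasible with $z=z_1+\mathrm iz_2$. For $\hat{\mathbb P}_0(z)$, the point is prescribed and $\mathcal I$ must consist of rows of $K_O$.

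After multiplication by $\det Y$, the matrices $\hat D$, $\hat A$ and $\hat B$ are polynomial in $z_1,z_2$. This scaling affects neither constraint. The rank constraint is the vanishing of the coefficient of $\lambda^\rho$ in $\det(I+\lambda\hat D^*\hat D)$. Controllability is the nonvanishing of the Gram determinant of the rows of the controllability matrix. These polynomials are computable in polynomial time. Existential sentences in two real variables are decidable in polynomial time (Renegar 1992), so the verifier is efficient.

Acceptance implies $\mathrm{opt}\le\beta^2$. For $\tilde{\mathbb P}_0$, Lemma 5.4 then gives $\mathrm{opt}\le\min\{\beta^2,d\}\le\beta d^{1/2}$. For $\hat{\mathbb P}_0(z)$ we get $\mathrm{opt}\le\min\{\beta^2,d^2\}\le\beta d$.

*Step 2: a linear space of solutions.* Let $K^\circ$ be feasible at $z^\circ=z_1^\circ+\mathrm iz_2^\circ$, with $\|K^\circ\|_0\le\beta$. If $K^\circ=0$, the empty certificate is accepted. Otherwise let $\mathcal I,\mathcal J$ index its nonzero rows and columns, and let $X^\circ$ be the corresponding block. Let $F_{\mathcal I}$ consist of the columns $\mathcal I$ of $F$, and let $S$ select the coordinates $\mathcal J$. A block $X$ gives the pencil $\bar D(z)+F_{\mathcal I}XS$.

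Let $\mathcal N$ be the kernel of this pencil at $(X^\circ,z^\circ)$. Put $\mathcal Y=S\mathcal N$, $r=\dim\mathcal Y$ and $\mathcal N_0=\ker\bar D(z^\circ)\cap\ker S$. Then $\dim\mathcal N=\dim\mathcal N_0+r$.

Extend a real basis of $\mathcal Y\cap\overline{\mathcal Y}$ to a basis $y_1,\dots,y_r$ of $\mathcal Y$. Consider the initial real vectors together with the real and imaginary parts of the others. They span $\mathcal Y+\overline{\mathcal Y}$ and their number equals its dimension, so they are independent. Complete them to an invertible real matrix $Y^\circ$. Then $y_i=Y^\circ\gamma_i$ for independent vectors $\gamma_i$ with entries in $\{0,1,\mathrm i\}$.

Let $\mathcal L$ be the real vector space of tuples $(Y,Z,v_1,\dots,v_r)$, with $Y,Z$ real and $v_i$ complex, such that
$$Sv_i=Y\gamma_i,\qquad \bar D(z^\circ)v_i+F_{\mathcal I}Z\gamma_i=0\qquad(1\le i\le r).\tag{8}$$
It contains a tuple with $Y=Y^\circ$ and $Z=X^\circ Y^\circ$. For any tuple with $\det Y\ne0$, the kernel at $(ZY^{-1},z^\circ)$ contains $\mathcal N_0$ and all the $v_i$. The vectors $Sv_i$ are independent, so this kernel has dimension at least $\dim\mathcal N$. The rank constraint therefore holds.

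*Step 3: a short certificate.* Let $f(Y,Z)$ be the product of $\det Y$ and the Gram determinant of Step 1. It has degree polynomial in $d$ and does not vanish identically on $\mathcal L$.

Split (8) into real equations. Their coefficients are affine functions of $(z_1^\circ,z_2^\circ)$ with rational coefficients of polynomial size. By Cramer's rule, $\mathcal L$ has a basis whose entries are zero or signed minors of the coefficient matrix. These entries are the values at $(z_1^\circ,z_2^\circ)$ of polynomials of polynomial size.

Some combination of the basis vectors with coefficients in $\{0,\dots,\deg f\}$ has $f\ne0$. The same combination of the polynomials gives a certificate of polynomial size. It is accepted, with $(z_1^\circ,z_2^\circ)$ as the required point. ∎

**Remark 5.1.** Suppose that one of the tasks in Theorem 5.3 were $\exists\mathbb R$-hard under randomized reductions of the kind used in Theorem 5.2. Repeating the reduction and fixing its random bits would give $\exists\mathbb R\subseteq\mathrm{NP/poly}$. Unless this inclusion holds, all three exponents in Theorem 5.2 are optimal.

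## 6 Case study

The reduction of Section 4 also has a consequence that needs no complexity assumption. Apply it to
$$\theta_1=1,\qquad\theta_1+\theta_1=\theta_2,\qquad\theta_3\theta_3=\theta_2.$$
For every $L$ we obtain a stable rational network with two inputs and $d=28L+10$. By Step 3 in the proof of Theorem 4.1, six gains protect its targets. They take the values $1$, $2$ and $\sqrt2$, each twice.

Suppose that a rational feasible $K$ had fewer than $L$ nonzero entries. The matrix $X$ in Step 4 would then be rational, and would give a rational square root of $2$. So every rational feasible gain has at least $(d-10)/28$ nonzero entries.

Any method that returns floating-point gains, such as a numerical solver for a convex relaxation, therefore either violates the constraints of $\mathbb P_0$ on these networks or misses the optimum by a factor linear in $d$. By Proposition 4.1, a linear factor is the largest possible gap between the rational and real optima. For matrix rigidity, a dependence on the field by a factor $3/2-o(1)$ was shown by Babai and Kivva (2021).

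## 7 Conclusions

The three sparse perturbation problems of Lu and Zhu are $\exists\mathbb R$-complete. In particular, $\tilde{\mathbb P}_0$ is NP-hard. The exponents at which $\exists\mathbb R$-hardness of approximation ends are $1$ for $\mathbb P_0$, $1/2$ for $\tilde{\mathbb P}_0$ and $1$ for $\hat{\mathbb P}_0(z)$. For the two rank-constrained problems, our deterministic reduction reaches only the factor $2-\varepsilon$. Whether Theorem 5.2 can be derandomized remains open.
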